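# The Price of the Borda Reduction in Kernelized Offline Contextual Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn from pairwise preferences is the *Borda reduction*: duel an action against a uniformly random opponent and treat the outcome as a noisy reward. We determine its cost in the offline contextual dueling bandit of Mehta et al. (2023a). For Bradley–Terry rewards of RKHS norm at most $B$, under a squared exponential kernel or a polynomial kernel of degree at least three, finding an $\epsilon$-optimal policy takes about $B^6/\epsilon^2$ duels in the worst case. Recording which opponent was drawn lowers this to $B^3/\epsilon^2$. Choosing the opponent lowers it to at most about $B^2+1/\epsilon^2$. Uniform sampling attains the exponents 6 and 3 on every action set with nonempty interior. No adaptive choice of contexts and actions improves them, even for one fixed planar action set.

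## 1 Introduction

Human raters usually find it easier to compare two options than to score one. A comparison is only informative when the options are close in quality, however, and a randomly drawn option is rarely close to a good one. The problem grows with the scale of the reward.

Mehta et al. (2023a) study an agent that chooses where to ask for comparisons and must then perform well in every context. Their algorithm, Borda-AE, duels an optimistic action against a uniform opponent and regresses the outcome on the context and the first action. Its suboptimality after $T$ rounds is $O\big(L_1(B+\Phi_T\sqrt{\log(1/\delta)})/\sqrt T\big)$. Here $\Phi_T$ is the information gain, $L_1$ converts gaps in win rate to gaps in reward, and $B$ bounds the RKHS norms of both the reward and the win rate. They name the uniform opponent as the method's first limitation, but do not quantify the loss.

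The reduction gives up two things: the agent does not *choose* the opponent, and its regression does not *look at* the opponent. In this work, we show that each costs a factor of $B^3$ at high accuracy.

| Opponent | Duels needed for suboptimality $\epsilon$ |
|---|---|
| uniform and ignored (Borda feedback) | $B^6/\epsilon^2$ |
| uniform and recorded | $B^3/\epsilon^2$ |
| chosen | at most $B^2+1/\epsilon^2$ |

The table takes the worst case over action sets and omits factors $(B/\epsilon)^{o(1)}$. Corollary 4.4 gives the precise statements.

The upper bounds need neither $L_1$ nor an RKHS assumption on the win rate. On a $q$-dimensional cube they replace $L_1^2$, which can exceed $(B/q)^{2q}$, by $B^6$. The lower bounds show where such improvements stop. The $B^6$ bound covers Borda-AE and every variant of its regression model or selection rule.

## 2 Related Work

**Learning from Comparative Feedback.** Zermelo (1929) showed that win totals determine Bradley–Terry scores. Our analysis of Borda feedback is a quantitative form of that fact. Estimation error is governed by the connectivity of the comparison graph (Shah et al., 2016), with Fisher information as the edge weights (Bong and Rinaldo, 2022). General fixed-design bounds, such as those of Zhu et al. (2023), are exponential in the reward scale.

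The exponent 3 has a precedent in linear binary regression. With Gaussian covariates, the error in the norm of the parameter scales as $B^{3/2}/\sqrt T$, while its direction is much easier to estimate (Kuchelmeister and van de Geer, 2024; Hsu and Mazumdar, 2024). Chardon et al. (2024) extend the theory to log-concave and other regular designs. The maximizer of a linear reward depends only on the direction, so these results do not show that *optimization* costs $B^3$. We prove that it does for nonlinear rewards, even with adaptive queries. We know of no precedent for the exponent 6.

**Dueling Bandits.** Xu et al. (2020) brought the Borda reduction to kernelized optimization. Jamieson et al. (2015) showed that choosing opponents can beat it on finite problems with sparse structure. Recent methods move the exponential dependence on scale into lower-order terms (Kayal et al., 2025; Ben Yahmed et al., 2026; Zhang et al., 2026), or make it polynomial (Chen et al., 2025). All of them adapt the opponent. Our first two bounds keep its distribution fixed and contain no exponential term.

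**Offline Contextual Bandit Optimization.** Context selection was studied by Char et al. (2019) and Li et al. (2023). Mehta et al. (2023a,b) carried it over to preferences through the Borda function, and Das et al. (2024) treat linear rewards when both actions are chosen. We use the setting of Mehta et al. and study its dependence on $B$.

## 3 Problem Setting

The context space is $\mathcal X=[0,1]^p$. The action space $\mathcal A\subseteq[0,1]^q$ is compact with nonempty interior, $U$ is its uniform distribution, and $d=p+q$. For a function $g$ on $\mathcal X\times\mathcal A$, write
$$\Delta g(x,a,a')=g(x,a)-g(x,a'),\qquad \|g\|_\Delta=\sup|\Delta g|.$$
Under reward $r$, action $a$ beats $a'$ with probability $\sigma(\Delta r(x,a,a'))$, where $\sigma(t)=1/(1+e^{-t})$. The contextual Borda function and the suboptimality of a policy are
$$f_r(x,a)=\mathbb E_{a'\sim U}\,\sigma(\Delta r(x,a,a')),\qquad \operatorname{SubOpt}(\pi)=\sup_{x,a}\Delta r(x,a,\pi(x)).$$

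In each round the agent picks $(x_t,a_t)$, possibly at random and as a function of the past, and sees the outcome of a duel against $a'_t$. We compare three protocols.

- **Borda feedback** ($\gamma=6$): $a'_t\sim U$ is drawn afresh and hidden.
- **Recorded opponent** ($\gamma=3$): $a'_t\sim U$ is drawn afresh and revealed with the outcome.
- **Chosen opponent:** the agent also picks $a'_t$.

Borda-AE and its baselines Borda-UCB and Borda-Uniform all use only Borda feedback. Statements involving $\gamma$ cover the first two protocols.

Fix a kernel $\kappa$, $B\ge1$ and $0<\epsilon\le1$. The *sample complexity* $T^*$ is the least $T$ for which some agent achieves $\operatorname{SubOpt}\le\epsilon$ with probability at least $3/4$ whenever $\|r\|_\kappa\le B$. Our examples are the polynomial kernel $(1+\langle z,z'\rangle)^k$ with $k\ge3$ and the squared exponential kernel $\exp(-|z-z'|^2/2\ell^2)$.

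Unlike Mehta et al., we do not also assume $\|f_r\|_\kappa\le B$. For these kernels and the logistic link, no reward that depends on the action satisfies that assumption (Appendix D). In particular, our lower bounds do not contradict their theorem.

The letters $c,C$ denote positive absolute constants unless we say otherwise.

## 4 Method and Analysis

A uniform opponent is seldom a close match for the best action, but it is often a close match for a mediocre one. Our upper bounds chain close matches together to learn the reward on typical actions, and then extend it by smoothness. Our lower bounds use rewards for which this is essentially the only source of information.

### 4.1 Estimating the Reward from Random Duels

The cost of chaining is controlled by the following inequality, whose constant does not depend on the dimension.

**Lemma 4.1.** *Let $Q$ be a convex body, let $\Lambda\ge1$, and let $r:Q\to\mathbb R$ be $(\Lambda/\operatorname{diam}Q)$-Lipschitz. For every bounded measurable $g$ and independent uniform $a,a'\in Q$,*
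$$\big(\mathbb E|g(a)-g(a')|\big)^2\le640\,\Lambda^3\;\mathbb E\big[\sigma'(r(a)-r(a'))\,(g(a)-g(a'))^2\big].$$

To apply it, fix a convex body $Q\subseteq\mathcal A$ and put $v=U(Q)$. Let $\mathbb E_Q$ average over independent uniform $x\in\mathcal X$ and $a,a'\in Q$. Fix a $D$-dimensional space $V$ of continuous functions and a number $N\ge1$ such that
$$\|g\|_\Delta\le N\,\mathbb E_Q|\Delta g|\qquad\text{for all }g\in V.\tag{1}$$
For $\Lambda\ge1$, our model is the convex set
$$\mathcal R=\{r\in V:\ |\Delta r(x,a,a')|\le\Lambda|a-a'|/\sqrt q\ \text{ for all }x,a,a'\}.$$

**Algorithm 1 (Uniform-MLE).**

1. Fix a maximal $(\delta/T)$-separated set $\mathcal N\subseteq\mathcal R$ for $\|\cdot\|_\Delta$.
2. For $T$ rounds, draw $(x_t,a_t)$ uniformly and observe the feedback.
3. Let $\hat r$ maximize the likelihood over $\mathcal N$. The win probability is $f_r(x_t,a_t)$ under Borda feedback and $\sigma(\Delta r(x_t,a_t,a'_t))$ with a recorded opponent.
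4. Return $\hat\pi(x)\in\arg\max_a\hat r(x,a)$.

### 4.2 Selecting a Hard Pair of Rewards

Let $w:\mathcal A\to[0,1]$ be continuous and onto, with distribution function $H(u)=U(w\le u)$. On a cube, $w$ will be the average of the coordinates. Define
$$r_\theta(x,a)=-R\,w(a)\,(w(a)-\rho)^2+\theta\,w(a)/\rho.\tag{2}$$
At $\theta=0$ there are two tied peaks, at $w=0$ and $w=\rho$. The sign of $\theta$ breaks the tie. When $\rho$ is small, a uniform opponent almost never lands near either peak. Away from the peaks, $r_\theta$ is decreasing in $w$ for all small $\theta$. Thus $\theta$ does not affect the ranking of typical actions, and is visible there only in the frequency of upsets.

### 4.3 Bounding the Sample Complexity

**Theorem 4.2 (upper bounds).** *Let $\delta\in(0,1)$, and suppose the reward is within $\delta/T$ of $\mathcal R$ in $\|\cdot\|_\Delta$. Algorithm 1 achieves $\operatorname{SubOpt}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$ if*
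$$T\ge C\Big(\frac{N^2\Lambda^3}{v^2}\Big)^{\gamma/3}\frac{D}{\epsilon^2}\log\frac{3\Lambda T}{\delta}.$$
*With a chosen opponent, a two-stage agent does so if $T\ge C(N^2\Lambda^2D+D^3\epsilon^{-2})\log(3\Lambda T/\delta)$.*

**Theorem 4.3 (lower bounds).** *Suppose $H\in C^{15}(\mathbb R)$ and $H^{(15)}$ is $K$-Lipschitz. Let $0<\rho\le1/16$, and let $\epsilon$ be any positive number with $3\epsilon\le R\rho^3$. An agent that achieves $\operatorname{SubOpt}\le\epsilon$ with probability at least $2/3$ under both $r_{3\epsilon}$ and $r_{-3\epsilon}$ must use*
$$T\ge\frac{c}{\epsilon^2\big(H(16\rho)+K\rho^{-2}R^{-\gamma}\big)}.$$

**Proof Sketch.** Cut the action set into about $\Lambda$ bands on which the reward varies by one. Isoperimetry prevents any band from being a bottleneck, which gives Lemma 4.1 and the exponent 3. An antisymmetry identity then shows that changing the reward differences by $\epsilon$ changes the Borda function by at least order $\epsilon/\Lambda^3$. Squaring gives the exponent 6.

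For the lower bound, a typical duel is close with probability about $1/R$, and in a close duel $\theta$ shifts the log-odds by about $\theta/(\rho R)$. The Fisher information is therefore about $\rho^{-2}R^{-3}$. The shift has opposite signs for slightly better and slightly worse opponents. When the opponent is hidden these contributions cancel to leading order, and the win probability moves by only about $\theta/(\rho R^3)$. Appendices A and B give the full proofs.

**Concrete Performance Bounds.** Write $\lambda=\log(B/\epsilon)$.

**Corollary 4.4.** *The following hold once $B/\epsilon$ is sufficiently large. In (a) the threshold is absolute and $C_k$ depends only on $k$. In (b) and (c) the threshold and constants may depend on the kernel and the domain.*

*(a) For the polynomial kernel and $\mathcal A=[0,1]^q$ with $q\ge17$,*
$$c\,q^{-16}\,\frac{B^{\gamma q/(q+2)}}{\epsilon^2}\le T^*\le d^{C_k}\,\frac{B^\gamma}{\epsilon^2}\,\lambda .$$

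*(b) For the squared exponential kernel and $\mathcal A=[0,1]^q$ with $q\ge17$,*
$$\lambda^{-C}\,\frac{B^{\gamma q/(q+2)}}{\epsilon^2}\le T^*\le\frac{B^\gamma}{\epsilon^2}\,\lambda^{C}.$$

*(c) On every action set, $T^*\le CB^\gamma\epsilon^{-2}\lambda$ for the polynomial kernel and $T^*\le B^\gamma\epsilon^{-2}(B/\epsilon)^{o(1)}$ for the squared exponential kernel. On the planar set*
$$\mathcal A=\{(a_1,a_2):\ 0\le a_1\le1,\ \ 0\le a_2\le e^{-1/(a_1(1-a_1))}\},$$
*both kernels satisfy $T^*\ge B^\gamma\epsilon^{-2}\lambda^{-C}$.*

*(d) With a chosen opponent, each upper bound holds with $B^2+\epsilon^{-2}$ in place of $B^\gamma\epsilon^{-2}$.*

Part (c) shows that 6 and 3 are the exact worst-case exponents. Part (a) shows that they also occur on cubes: when $q\ge\log B$ we have $B^{\gamma q/(q+2)}\ge e^{-12}B^\gamma$, so its two sides match up to $\operatorname{poly}(d)\,\lambda$. On each fixed cube with $q\ge17$, every adaptive method that uses Borda feedback has exponent above $5.3$, while uniform sampling with a recorded opponent has exponent at most 3.

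## 5 Conclusion and Future Work

For the smooth reward classes studied here, a uniform opponent costs a power of the reward scale that stays bounded as the dimension grows. In the worst case the exponent is 3, and it doubles if the regression ignores the opponent. Recording the opponent needs no additional labels. By contrast, choosing contexts and first actions cannot improve either worst-case exponent.

Three questions remain open. On a cube of fixed dimension $q\ge17$, we locate the exponent only within $[\gamma q/(q+2),\gamma]$, and we do not determine it for smaller cubes. We have not optimized the dimension factors, where context selection may well help. Finally, Algorithm 1 searches a net, and an efficient estimator for Borda feedback would be useful.

## References

- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Ben Yahmed, Abeille and Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
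- Bong and Rinaldo (2022). Generalized results for the existence and consistency of the MLE in the Bradley–Terry–Luce model. *ICML*.
- Char et al. (2019). Offline contextual Bayesian optimization. *NeurIPS*.
- Chardon, Lerasle and Mourtada (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Chen, Chen, Sun and Zhang (2025). Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration.
- Das, Chakraborty, Pacchiano and Chowdhury (2024). Active preference optimization for sample efficient RLHF.
- Hsu and Mazumdar (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*.
- Jamieson, Katariya, Deshpande and Nowak (2015). Sparse dueling bandits. *AISTATS*.
- Kayal, Vakili, Toni, Shiu and Bernacchia (2025). Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*.
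- Kuchelmeister and van de Geer (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhya A*.
- Li et al. (2023). Near-optimal policy identification in active reinforcement learning. *ICLR*.
- Lovász and Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*.
- Mehta, Neopane, Das, Lin, Schneider and Neiswanger (2023a). Kernelized offline contextual dueling bandits. arXiv:2307.11288.
- Mehta et al. (2023b). Sample efficient preference alignment in LLMs via active exploration. arXiv:2312.00267.
- Shah et al. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*.
- Steinwart, Hush and Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Xu, Joshi, Singh and Dubrawski (2020). Zeroth order non-convex optimization with dueling-choice bandits. *UAI*.
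- Zermelo (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.*
- Zhang, Li, Di, Zhang and Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
- Zhu, Jordan and Jiao (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.

## A Proof of Theorem 4.2

We use the Hellinger distance $h$, defined by $h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. It dominates total variation, and the affinity $\int\sqrt{dP\,dP'}$ equals $1-h^2/2$. We also need one cited result.

**Lemma A.1** (Lovász and Simonovits, 1993). *Let $\mu$ be uniform on a convex body $Q$, partitioned into measurable sets $E_1,E_2,E_3$ with $E_1,E_2$ nonempty. Then*
$$\mu(E_3)\ge\frac{\operatorname{dist}(E_1,E_2)}{\operatorname{diam}Q}\min\{\mu(E_1),\mu(E_2)\}.$$

**Proof of Lemma 4.1.** Normalize $\min r=0$ and let $n=\max\{1,\lceil\max r\rceil\}\le2\Lambda$. Define the bands $Q_j=\{j-1\le r<j\}$ for $j<n$ and $Q_n=\{r\ge n-1\}$. By continuity, each has mass $m_j>0$.

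The bands below $Q_j$ are at distance at least $\operatorname{diam}Q/\Lambda$ from those above it. Lemma A.1 therefore gives
$$\min\Big\{\sum_{i<j}m_i,\ \sum_{i>j}m_i\Big\}\le\Lambda m_j,$$
which is trivial for $j=1$ and $j=n$. Applying this at $j$ and at $j+1$ yields
$$\tau_j:=\min\Big\{\sum_{i\le j}m_i,\ \sum_{i>j}m_i\Big\}\le(\Lambda+1)\min\{m_j,m_{j+1}\}\le2\Lambda\sqrt{m_jm_{j+1}}.$$

Let $\psi_j$ be the mean of $g$ on $Q_j$, and let $e_{ij}=\iint_{Q_i\times Q_j}(\Delta g)^2\,d\mu\,d\mu$. By Cauchy–Schwarz,
$$\int_{Q_j}|g-\psi_j|\,d\mu\le\sqrt{e_{jj}},\qquad|\psi_{j+1}-\psi_j|\le\sqrt{\frac{e_{j,j+1}}{m_jm_{j+1}}}.$$
The points $a,a'$ lie on opposite sides of the cut between bands $j$ and $j+1$ with probability at most $2\tau_j$. Hence
$$\mathbb E|\Delta g|\le2\sum_j\sqrt{e_{jj}}+\sum_{j<n}2\tau_j|\psi_{j+1}-\psi_j|\le4\Lambda\Big(\sum_j\sqrt{e_{jj}}+\sum_{j<n}\sqrt{e_{j,j+1}}\Big).$$
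There are at most $4\Lambda$ terms, so $(\mathbb E|\Delta g|)^2\le64\Lambda^3(\sum e_{jj}+\sum e_{j,j+1})$. On these disjoint blocks $|\Delta r|\le2$, so $\sigma'(\Delta r)\ge1/10$. ∎

**Proof of Theorem 4.2.** A volume comparison gives $|\mathcal N|\le(3\Lambda T/\delta)^D$. Choose $r_0\in\mathcal N$ within $2\delta/T$ of the true reward. Replacing the reward by $r_0$ changes each win probability by at most $\delta/(2T)$, and hence the law of the whole interaction by at most $\delta/2$ in total variation. It changes suboptimality by at most $2\delta/T\le\epsilon/2$. So it suffices to find an $\epsilon/2$-optimal policy under $r_0$ with probability $1-\delta/2$.

Take $r_1\in\mathcal N$, and put $g=r_1-r_0$, $M=\|g\|_\Delta$ and $\alpha=v^2/(640N^2\Lambda^3)$. Let $\mathbb E$ average over uniform $(x,a,a')\in\mathcal X\times\mathcal A^2$. Restrict to $a,a'\in Q$, apply Lemma 4.1 at each context, and then use Jensen's inequality and (1). This gives
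$$\mathbb E[\sigma'(\Delta\bar r)(\Delta g)^2]\ge\alpha M^2\qquad\text{for every }\bar r\in\mathcal R.\tag{3}$$
We now bound the Hellinger distance $h$ between single observations under $r_0$ and $r_1$.

*Recorded opponent.* For $s\le0$, the derivative $(\sqrt\sigma)'=\frac12\sqrt\sigma(1-\sigma)$ is at least $c\sqrt{\sigma'(s)}$ on $[s-1,s+1]$. By monotonicity and symmetry, for all $s,t$,
$$h^2\big(\operatorname{Bern}(\sigma(s)),\operatorname{Bern}(\sigma(s+t))\big)\ge c\,\sigma'(s)\min\{1,t^2\}.$$
Since $\min\{1,(\Delta g)^2\}\ge(\Delta g)^2/\max\{1,M^2\}$, inequality (3) gives $h^2\ge c\alpha\min\{1,M^2\}$.

*Borda feedback.* The function $\Psi=\sigma(\Delta r_1)-\sigma(\Delta r_0)$ is antisymmetric in $(a,a')$. Let $\bar g(x)$ be the midpoint of the maximum and minimum of $g(x,\cdot)$, so that $|g-\bar g|\le M/2$. Then
$$\mathbb E[\Psi\,\Delta g]=2\,\mathbb E[(f_{r_1}-f_{r_0})(g-\bar g)]\le M\,\mathbb E|f_{r_1}-f_{r_0}|.$$
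Because $\mathcal R$ is convex, (3) also gives
$$\mathbb E[\Psi\,\Delta g]=\int_0^1\mathbb E[\sigma'(\Delta r_0+s\Delta g)(\Delta g)^2]\,ds\ge\alpha M^2.$$
Thus $h\ge\mathbb E|f_{r_1}-f_{r_0}|\ge\alpha M$.

*Conclusion for Algorithm 1.* In both protocols, $M>\epsilon/2$ implies $h^2\ge c\alpha^{\gamma/3}\epsilon^2$. By Markov's inequality for the square root of the likelihood ratio, the likelihood of $r_1$ is at least that of $r_0$ with probability at most $(1-h^2/2)^T$. A union bound over $\mathcal N$ gives $\|\hat r-r_0\|_\Delta\le\epsilon/2$ with probability $1-\delta/2$. The greedy policy is then $\epsilon/2$-optimal.

*Chosen opponent.* In the first half of the rounds, draw a uniform context and two uniform points of $Q$. Cut the segment between them into $\lceil\Lambda\rceil$ equal pieces, and duel the endpoints of a uniformly chosen piece. These duels have $|\Delta r_0|\le1$. By the triangle inequality, their mean value of $|\Delta g|$ is at least $\mathbb E_Q|\Delta g|/\lceil\Lambda\rceil$. So (3) holds for this design with $\alpha=c/(N\Lambda)^2$. The recorded-opponent argument gives $\|\hat r-r_0\|_\Delta\le1$ with probability $1-\delta/4$.

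On this event, the set $\mathcal A_x=\{a:\hat r(x,a)\ge\max\hat r(x,\cdot)-1\}$ contains the optimal actions. Moreover $|\Delta r_0|\le2$ on the compact set $Z=\{(x,a,a'):a,a'\in\mathcal A_x\}$. Among the functionals $g\mapsto\Delta g(z)$ on $V$, with $z\in Z$, choose a basis of their span with maximal absolute determinant (Awerbuch and Kleinberg, 2008). It uses at most $D$ points $z_i$, and Cramer's rule gives $\sup_Z|\Delta g|\le\sum_i|\Delta g(z_i)|$.

Split the remaining rounds equally among the $z_i$. Since $\sigma^{-1}$ is Lipschitz on $[\sigma(-3),\sigma(3)]$, Hoeffding's inequality estimates every $\Delta r_0(z_i)$ within $\epsilon/(4D)$ with probability $1-\delta/4$. Any $\tilde r\in V$ that matches the estimates to this accuracy has $|\Delta\tilde r-\Delta r_0|\le\epsilon/2$ on $Z$. Maximizing $\tilde r(x,\cdot)$ over $\mathcal A_x$ gives the required policy. ∎

## B Proof of Theorem 4.3

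We bound the Fisher information about $\theta$ in an arbitrary query and then apply Le Cam's two-point method. The first lemma is an interpolation estimate of Landau–Kolmogorov type. Write $G=\min\{H,1-H\}$.

**Lemma B.1.** *For $y\in[0,1]$, we have $H(y)\le Ky^{16}$, $H'(y)\le Ky^{15}$, and*
$$H'(y)\le C\sqrt{KG(y)}\,y^7,\qquad|H''(y)|\le C\sqrt{KG(y)}\,y^6.$$

*Proof.* The first two bounds follow from Taylor's theorem at $0$, where $H$ and its first 15 derivatives vanish.

If $G(y)=0$, then $H$ is constant on one side of $y$ and the other bounds are trivial. Otherwise let $s=(G(y)/K)^{1/16}$. By monotonicity, $|H-H(y)|\le G(y)$ on $[y-s,y]$ or on $[y,y+s]$. On that interval, the degree-15 Taylor polynomial of $H-H(y)$ at $y$ is bounded by $G(y)+Ks^{16}=2G(y)$. Equivalence of norms on polynomials of degree at most 15 gives
$$|H^{(i)}(y)|\le CG(y)s^{-i}=CK^{i/16}G(y)^{1/2}G(y)^{1/2-i/16}.$$
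Use $G(y)\le Ky^{16}$ in the last factor, with $i=1,2$. ∎

**Lemma B.2.** *For $|\theta|\le R\rho^3$, every query has Fisher information at most $C\big(H(16\rho)+K\rho^{-2}R^{-\gamma}\big)$.*

*Proof.* Let $u=w(a)$ for the queried action, and let $y$ denote the opponent's value of $w$. Put
$$\phi(y)=Ry(y-\rho)^2-\theta y/\rho,\qquad t=t(y)=\phi(y)-\phi(u).$$
The win probability against $y$ is $\sigma(t)$, and $\partial_\theta t=(u-y)/\rho$. The divided difference of $\phi$ is
$$\Gamma(y)=\frac{t(y)}{y-u}=R\big(u^2+uy+y^2-2\rho(u+y)+\rho^2\big)-\theta/\rho.$$
Since $|\theta|/\rho\le R\rho^2$, for all $u,y\ge0$ we have
$$\Gamma(y)\ge\tfrac12R\max\{u,y\}^2\qquad\text{if }\max\{u,y\}\ge4\rho,\tag{4}$$
$$\phi'(y)\ge Ry^2,\qquad0\le\phi''(y)\le6Ry\qquad\text{if }y\ge2\rho.\tag{5}$$
We will use $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}$ throughout.

*Step 1: recorded opponent.* The information is
$$I_{\rm rec}=\rho^{-2}\int\sigma'(t)(y-u)^2\,dH(y).$$
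For $y>2\max\{u,8\rho\}$, (4) gives $|t|\ge Ry^3/4$. This range contributes to the integral at most
$$K\int_0^1e^{-Ry^3/4}y^{17}\,dy\le CK\min\{R^{-3},R^{-6}\},$$
where the bound $R^{-3}$ uses $y^{17}\le y^8$.

If $u\le8\rho$, the remaining range contributes at most $64\rho^2H(16\rho)$. Hence
$$I_{\rm rec}\le64H(16\rho)+CK\rho^{-2}\min\{R^{-3},R^{-6}\}\qquad(u\le8\rho).\tag{6}$$
If $u>8\rho$, the remaining range is $y\le2u$, where $H'(y)\le K(2u)^6$. By (4), it contributes at most
$$K(2u)^6\int_{\mathbb R}e^{-Ru^2|s|/2}s^2\,ds=CKR^{-3}.$$
This proves the lemma for $\gamma=3$.

*Step 2: Borda feedback near the peaks.* Let $f=\int\sigma(t)\,dH$ and $F=\min\{f,1-f\}$. The information satisfies
$$I_{\rm Borda}=\frac{(\partial_\theta f)^2}{f(1-f)}\le\frac{2}{\rho^2F}\Big(\int\sigma'(t)(y-u)\,dH\Big)^2.\tag{7}$$
Since $\int\sigma'(t)\,dH\le F$, Cauchy–Schwarz gives, for every measurable $E$,
$$\Big(\int_E\sigma'(t)(y-u)\,dH\Big)^2\le F\int_E\sigma'(t)(y-u)^2\,dH.\tag{8}$$
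In particular $I_{\rm Borda}\le2I_{\rm rec}$, so (6) settles the case $u\le8\rho$.

From now on let $u>8\rho$ and $b=4\rho$. For $y\le b$, (4) gives $|t|\ge Ru^3/4$. The right side of (8) with $E=[0,b]$ is therefore at most $FKu^{18}e^{-Ru^3/4}\le CFKR^{-6}$. By (7), it remains to prove
$$\Big|\int_b^1\sigma'(t)(y-u)H'(y)\,dy\Big|\le C\sqrt{KF}\,R^{-3}.\tag{9}$$

*Step 3: cancellation.* Define
$$S(t)=\int_t^\infty s\,\sigma'(s)\,ds,\qquad W(y)=\frac{H'(y)}{\Gamma(y)\phi'(y)}.$$
The function $s\sigma'(s)$ is odd. Hence $S$ is even and $0\le S(t)\le(1+|t|)e^{-|t|}$. The integrand in (9) equals $-W\,\frac{d}{dy}S(t(y))$, and $W(1)=0$. Integrating by parts, the integral equals
$$S(t(b))\,W(b)+\int_b^1S(t)\,W'\,dy.\tag{10}$$

On $[b,1]$ we have $|\Gamma'|=R|u+2y-2\rho|\le3R\max\{u,y\}$. With (4) and (5), this gives
$$\Gamma\phi'\ge\tfrac12R^2y^4,\qquad|\Gamma'|/\Gamma\le6/y,\qquad|\phi''|/\phi'\le6/y.$$
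Lemma B.1 now yields
$$W\le\frac{C\sqrt{KG}\,y^3}{R^2},\qquad|W'|\le\frac{C\sqrt{KG}\,y^2}{R^2}\le\frac{C\sqrt{KG}}{R^3}\,\phi'.\tag{11}$$

*Step 4: comparison with the variance.* For $y\ge b$ and $y'\ge0$, (4) applied to the pair $(y',y)$ shows that $\phi(y')-\phi(y)$ has the sign of $y'-y$. Thus $f\ge\sigma(t(b))(1-H(b))$ and $1-f\ge\sigma(-t(b))H(b)$, so
$$F\ge\sigma'(t(b))\,G(b).\tag{12}$$
For $Y\sim H$ we also have
$$f=\int_{\mathbb R}\sigma'(s)\,\mathbb P(t(Y)>s)\,ds,\qquad1-f=\int_{\mathbb R}\sigma'(s)\,\mathbb P(t(Y)\le s)\,ds.$$
Restrict both integrals to $s=t(y)$ with $y\in[b,1]$. The probabilities become $1-H(y)$ and $H(y)$, so
$$F\ge\int_b^1\sigma'(t)\,G\,\phi'\,dy.\tag{13}$$

Since $Rb^3\le Ru^3/4\le|t(b)|$ and $|t|S(t)\le C\sqrt{\sigma'(t)}$, inequalities (11) and (12) bound the first term of (10) by $C\sqrt{KF}R^{-3}$. By (11), Cauchy–Schwarz and (13), the second term has absolute value at most
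$$\frac{C\sqrt K}{R^3}\Big(\int_{\mathbb R}\frac{S(s)^2}{\sigma'(s)}\,ds\Big)^{1/2}\Big(\int_b^1\sigma'(t)\,G\,\phi'\,dy\Big)^{1/2}\le\frac{C\sqrt{KF}}{R^3}.$$
This proves (9). ∎

**Proof of Theorem 4.3.** Evaluating (2) at $w=\rho$ and $w=0$ gives $\max r_{3\epsilon}\ge3\epsilon$ and $\max r_{-3\epsilon}\ge0$. Also $r_{3\epsilon}+r_{-3\epsilon}\le0$ everywhere. The two suboptimalities of any policy therefore sum to at least $3\epsilon$. The success events are disjoint, so the two laws of the interaction are at total variation distance at least $1/3$.

Let $I$ be the bound in Lemma B.2. The $\theta$-derivative of the square-root density of one observation has $L^2$ norm at most $\sqrt I/2$. Integrating over $[-3\epsilon,3\epsilon]$, the supremum $h$ of the Hellinger distance over all queries is at most $3\epsilon\sqrt I$.

Given the past, the agent's next query has the same law under both rewards. Each round therefore multiplies the affinity by at least $1-h^2/2$. After $T$ rounds the squared Hellinger distance is at most $2-2(1-h^2/2)^T\le Th^2$. Hence $1/9\le9T\epsilon^2I$. ∎

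## C Proof of Corollary 4.4

Let $\delta=1/4$, and let $V$ consist of the polynomials of degree at most $n$. Then $D\le\min\{(d+1)^n,(n+1)^d\}$.

**The constant $N$.** Let $Q\subseteq\mathcal A$ be an axis-parallel cube of side $s$. For $g\in V$, the function $P=\Delta g$ is a polynomial of degree at most $n$ in $m=p+2q$ variables. Let $P_\beta$, $|\beta|\le n$, be the tensor Legendre basis, orthonormal under $\mathbb E_Q$. Put $N=\sup\sum_\beta P_\beta^2$, with suprema taken over $[0,1]^m$. Then
$$\sup P^2\le N\,\mathbb E_QP^2\le N\sup|P|\;\mathbb E_Q|P|,$$
which proves (1).

If $s=1$, then $\sup P_\beta^2=\prod_i(2\beta_i+1)$, so $N\le\min\{(3m+3)^n,(n+1)^{2m}\}$. For general $s$, this bound gains a factor $(4/s)^{2n}$, because the standard Legendre polynomial of degree $j$ is at most $\max\{1,2|y|\}^j$ in absolute value at $y\in\mathbb R$.

**The function $w$.** On the cube, take $w=q^{-1}\sum_ia_i$. Its density is the convolution of $q$ uniform densities on $[0,1/q]$. Each is bounded by $q$ and has a distributional derivative of total variation $2q$. Differentiating 15 factors shows that $K=(2q)^{16}$ is valid. Also $H(u)\le(qu)^q/q!\le(eu)^q$. The choice $\rho=B^{-\gamma/(q+2)}/(16e)$ gives
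$$H(16\rho)+K\rho^{-2}B^{-\gamma}\le Cq^{16}B^{-\gamma q/(q+2)}.\tag{14}$$

On the planar set, take $w=a_1$. Then $H\in C^\infty(\mathbb R)$, $K$ is a constant, and $H(u)\le Ce^{-1/u}$. The choice $\rho=1/(96\log(eB))$ gives
$$H(16\rho)+K\rho^{-2}B^{-\gamma}\le CB^{-\gamma}\log^2(eB).\tag{15}$$

In both cases, using $q\ge17$ for the cube,
$$B\rho^3/\epsilon\ge cB^{1/19}/\epsilon\ge c(B/\epsilon)^{1/19}.\tag{16}$$

**Polynomial kernel.** Here $\|\sum b_\beta z^\beta\|_\kappa^2=\sum b_\beta^2/c_\beta$, with multinomial coefficients $1\le c_\beta\le k!$. The ball of radius $B$ therefore lies in $\mathcal R$ for $n=k$ and $\Lambda=k\sqrt{qDk!}\,B$. Theorem 4.2 gives all the upper bounds.

Each of $w,w^2,w^3$ is a convex combination of monomials. The absolute values of the coefficients of $r_\theta$ thus sum to at most $R(1+\rho)^2+R\rho^2\le2R$, and so $\|r_\theta\|_\kappa\le2R$. Take $R=B/2$. By (16), Theorem 4.3 applies for large $B/\epsilon$, and (14) and (15) give the lower bounds.

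**Squared exponential kernel.** Constants may now depend on $\ell$ and the domain. The functions
$$e^{-|z|^2/2\ell^2}\,\frac{z^\beta}{\ell^{|\beta|}\sqrt{\beta!}}$$
form an orthonormal basis of the RKHS (Steinwart et al., 2006). Put $\eta=(\epsilon/B)^{10}$.

*Upper bounds.* By Cauchy–Schwarz in this basis, a reward of norm at most $B$ extends to an entire function on $\mathbb C^d$ with $|r(z)|\le Be^{|z|^2/\ell^2}$. Apply Cauchy's estimate to $\zeta\mapsto r(\zeta z)$ on $|\zeta|=\sqrt j$. The homogeneous Taylor term of degree $j\ge1$ is then at most $B(C/\sqrt j)^j$ on the complex ball $|z|\le2\sqrt d$.

All Taylor polynomials are therefore bounded by $CB$ on that ball, and hence are $CB$-Lipschitz on $[0,1]^d$. One of degree $n=O(\lambda/\log\lambda)$ approximates $r$ within $B\eta$. We may thus take $\Lambda=CB$ and $D\le\lambda^C$, with $N\le\lambda^C$ on the cube and $N\le(B/\epsilon)^{o(1)}$ in general. For large $B/\epsilon$, the budgets required by Theorem 4.2 satisfy $T\le(B/\epsilon)^7$. Then $2B\eta\le\delta/T$, so the theorem applies.

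*Lower bounds.* For $j\le3$, the function
$$y^je^{-y^2/2\ell^2}\sum_{i\le n}\frac{(y^2/2\ell^2)^i}{i!}$$
approximates $y^j$ on $[0,1]$ within $(2\ell^2)^{-n-1}/(n+1)!$. Its squared norm is
$$\ell^{2j}\sum_{i\le n}\frac{(2i+j)!}{4^i\,i!^2}\le\ell^{2j}(n+1)(2n+3)^3.$$
Taking products over coordinates, every monomial of degree at most 3 is within $\eta$ of a function of norm at most $\lambda^{C'}$, for some constant $C'$.

Set $R=B/(2\lambda^{C'})$. By (16), $R\rho^3\ge6\epsilon$ for large $B/\epsilon$. The rewards $r_{\pm6\epsilon}$ are uniformly within $B\eta$ of rewards of norm at most $B$.

If $T^*>(B/\epsilon)^7$, there is nothing to prove. Otherwise, an agent attaining $T^*$ has suboptimality at most $\epsilon+2B\eta\le2\epsilon$ under each of $r_{\pm6\epsilon}$, with probability at least $3/4-T^*B\eta/2\ge2/3$. Apply Theorem 4.3 with accuracy $2\epsilon$, followed by (14) or (15). ∎

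## D The RKHS Norm of $f_r$ and the Size of $L_1$

**Proposition D.1.** *Suppose $r$ and $f_r$ both lie in the RKHS of $\kappa$. If $\kappa$ is linear or polynomial, then $r$ does not depend on the action. If $\kappa$ is squared exponential, then no such $r$ exists.*

*Proof.* Extend $r$ and $f_r$ to elements of the RKHS on $\mathbb R^d$. These extensions are real analytic. Fix $x\in\mathcal X$ and define $\chi(s)=\mathbb E_{a'\sim U}\,\sigma(s-r(x,a'))$. This function is real analytic, strictly increasing, and takes values in $(0,1)$. The identity $f_r(x,a)=\chi(r(x,a))$ holds on an open set of actions, and hence on all of $\mathbb R^q$.

For a linear or polynomial kernel, $f_r(x,\cdot)$ is then a bounded polynomial. It is therefore constant, and so is $r(x,\cdot)$. For the squared exponential kernel, every RKHS element vanishes at infinity. Letting $|a|\to\infty$ gives $0=\chi(0)>0$, a contradiction. ∎

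Finally, the constant $L_1$ of Mehta et al. must satisfy
$$\max_br(x,b)-r(x,a)\le L_1\big(\max_bf_r(x,b)-f_r(x,a)\big).$$
On the cube take $r=-Bw$, which has norm at most $B$ for the polynomial kernel. Letting $a\to0$ gives
$$1/L_1\le\mathbb E\,\sigma'(Bw)\le\mathbb E\,e^{-Bw}\le(q/B)^q.$$
This is the bound $L_1^2\ge(B/q)^{2q}$ quoted in the introduction.
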